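\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\D}{\mathcal D}
\newcommand{\M}{\mathcal M}
\newcommand{\Ha}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\pair}[1]{\langle #1\rangle}
\DeclareMathOperator{\Sing}{Sing}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Jumps and non-separability of log-concave and convex random fields}
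\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which random fields can have jumps in random places. For a random distribution on an open subset of $\R^n$ whose law is convex in the sense of Borell, for instance log-concave, we prove that the jump set lies in a deterministic rectifiable set, up to a set of zero surface measure. No regularity of the samples is assumed, so the result covers every continuum limit in law of priors built from convex regularisers. If the samples are piecewise continuous with interfaces of $\sigma$-finite surface measure, the discontinuity set itself is deterministic up to a null set. Using the recently proved Kannan--Lov\'asz--Simonovits inequality, we also show that the dual of a separable Banach space carries a convex random field that is not separably valued if and only if it contains $\ell^\infty$. Finally, an $\alpha$-stable field with samples of bounded variation can have randomly placed jumps only if $\alpha<1$.
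\end{abstract}

\section{Introduction}

Images and material parameters are often modelled by functions with discontinuities whose positions are unknown. A prior that expresses this uncertainty must have samples with jumps in random places. Such samples lead to non-separable spaces, since two unit steps at different positions are far apart in the total variation norm. Korolev, Latz and Sch\"onlieb~\cite{source} studied Gaussian random fields on non-separable dual Banach spaces. In their outlook they ask about non-Gaussian fields, such as Cauchy fields on spaces of functions of bounded variation, whose samples are continuous or constant on random subdomains.

A natural place to look is among log-concave laws, which are the probabilistic counterpart of convex regularisation. They include the total variation and Besov priors that were introduced in order to preserve edges. We show that none of them has randomly placed jump surfaces. We also determine the duals of separable spaces on which such a law can fail to live on a separable subspace.

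\paragraph{Background.} We work with the following class, introduced by Borell~\cite{Borell74}. The word ``convex'' refers to the law and not to the samples.

\begin{definition}
Let $\theta$ be a random element of a locally convex space, with Radon law $\mu$. We call $\theta$ a \emph{convex random field} if
\[
\mu\big((1-\lambda)A+\lambda B\big)\geq\min\{\mu(A),\mu(B)\}
\]
for all compact sets $A,B$ and all $0<\lambda<1$. We call it \emph{log-concave} if the minimum can be replaced by $\mu(A)^{1-\lambda}\mu(B)^\lambda$.
\end{definition}

Since we do not want to assume any regularity, we define jumps for distributions on an open set $\Omega\subset\R^n$.

\begin{definition}
A point $x\in\Omega$ is a \emph{jump point} of $u\in\D'(\Omega)$ if there are $a\neq b$ and a unit vector $\nu$ such that $u(x+r\,\cdot)$ converges to $a+(b-a)\mathbf 1_{\{z\cdot\nu>0\}}$ in the sense of distributions as $r\downarrow0$. The set of jump points is denoted by $J_u$. We put $[u](x):=(b-a)\nu$ on $J_u$ and $[u](x):=0$ elsewhere.
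\end{definition}

For locally integrable $u$, this set contains the usual approximate jump set~\cite{AFP}. Our first main result is the following.

\begin{theorem}\label{thm:jumps}
Let $\theta$ be a convex random field in $\D'(\Omega)$. Then there is a deterministic set $\Sigma$, a countable union of compact subsets of Lipschitz hypersurfaces, such that
\[
\Ha^{n-1}(J_\theta\setminus\Sigma)=0\qquad\text{almost surely.}
\]
For $n=1$, all jumps lie almost surely in a fixed countable set.
\end{theorem}

\paragraph{Selected previous work.} It\^o and Nisio~\cite{ItoNisio} proved that the oscillation function of a Gaussian process is deterministic; see~\cite{CNR} for infinitely divisible processes. Gaussian processes of bounded variation were studied by Jain and Monrad~\cite{JainMonrad}. Horowitz~\cite{Horowitz} showed that a Gaussian random measure is absolutely continuous with respect to a fixed measure. By the theorem of Hoffmann-J{\o}rgensen~\cite{HJ} and Kwapie\'n~\cite{Kwapien}, almost surely bounded series of independent symmetric vectors converge in any Banach space without a copy of $c_0$. This gives the Gaussian case of Theorem~\ref{thm:dual} below. These results rest on Gaussian structure or on independence, and a general convex field has neither.

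In Bayesian inversion, Lassas and Siltanen~\cite{LS} showed that the one-dimensional total variation prior loses its edges under mesh refinement. Gaussian limits for a large class of gradient models were obtained recently in~\cite{BCS}. Such results identify the limit of a given model, whereas Theorem~\ref{thm:jumps} needs no knowledge of the limit. Proposed alternatives include Besov priors~\cite{LSS}, TV-Gaussian priors~\cite{YHL}, series with stable coefficients~\cite{Sullivan} and random tree priors~\cite{KLSS}. General random fields of bounded variation are treated in~\cite{Galerne}.

\paragraph{Our contributions.} Besides Theorem~\ref{thm:jumps}, we prove the following.
\begin{itemize}[noitemsep]
\item Theorem~\ref{thm:jumps} extends to corners, point masses and all other homogeneous singularities of a fixed degree that satisfy a rigidity condition. This condition is necessary (Theorem~\ref{thm:sing}, Remark~\ref{rem:sharp}).
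\item For any linear and Borel notion of regularity at a point, the singular set of a convex field is deterministic up to a null set, provided that it has $\sigma$-finite Hausdorff measure (Theorem~\ref{thm:piecewise}).
\item The dual of a separable Banach space carries a convex field that is not separably valued if and only if it contains $\ell^\infty$ (Theorem~\ref{thm:dual}).
\item Convergent series of continuous functions with independent symmetric unimodal coefficients, Cauchy coefficients included, have $\Ha^{n-1}$-null jump sets (Corollary~\ref{cor:series}).
\item Stable fields of index $\alpha\geq1$ with samples of bounded variation satisfy the conclusion of Theorem~\ref{thm:jumps}. This fails for every $\alpha<1$ (Theorem~\ref{thm:stable}, Example~\ref{ex:levy}).
\end{itemize}
Only Section~\ref{sec:dual} and Corollary~\ref{cor:measures} use the Kannan--Lov\'asz--Simonovits inequality~\cite{BKL}.

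\paragraph{Structure of the paper.} Section~\ref{sec:convex} recalls Borell's theory and gives a reduction from convex to log-concave fields. Singularities are the subject of Section~\ref{sec:sing}, and dual Banach spaces that of Section~\ref{sec:dual}. Section~\ref{sec:relevant} applies the results to specific priors and spaces. The appendices contain facts about measurability and the proof of the reduction.

\paragraph{Notation.} All spaces are real. By $U$ we denote the dual of a separable Banach space $U^\diamond$, and by $B_U$ its closed unit ball. The letter $E$ stands for either $U$ or $\D'(\Omega)$. Compactness and Borel sets in $E$ refer to the weak* topology, while separability of a subset of $U$ refers to the norm. We fix continuous linear functionals $\eta_1,\eta_2,\ldots$ that separate the points of $E$ and write $\pi_du:=(\pair{\eta_i,u})_{i\leq d}$. The $k$-dimensional Hausdorff measure is $\Ha^k$, with $\Ha^0$ the counting measure. Shannon entropy is denoted by $\Ent$.

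\section{Convex random fields}\label{sec:convex}

We begin with the known properties that we need; see also the survey~\cite{BM}.

\begin{theorem}[Borell~\cite{Borell74,Borell75}]\label{thm:borell}\leavevmode
\begin{enumerate}[(i),noitemsep]
\item A law on $E$ is convex if and only if its images under all $\pi_d$ are convex. Convexity is preserved by continuous linear maps, by conditioning on convex Borel sets of positive measure and by weak limits in $\R^d$. The same statements hold for log-concavity, which is also preserved by products.
\item A law on $\R^d$ that is not supported in an affine hyperplane is convex if and only if it has a density $V^{-d}$ with $V\colon\R^d\to(0,\infty]$ convex. It is log-concave if and only if it has a log-concave density.
\item Under a convex law, every measurable linear subspace has measure $0$ or $1$.
\end{enumerate}
\end{theorem}

\begin{example}\label{ex:priors}
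Gaussian fields are log-concave, and so are convergent series with independent log-concave coefficients, such as Besov priors. Suppose that $\theta_N$ has a density proportional to $e^{-\Phi_N}$ on a finite-dimensional subspace of $\D'(\Omega)$, with $\Phi_N$ convex. If $\theta_N$ converges to a random distribution in the sense of finite-dimensional marginals, the limit is log-concave. The regulariser, the mesh and the scaling are arbitrary here.

If $\zeta$ is a centred Gaussian field and $\xi\sim\mathrm N(0,1)$ is independent of it, then the Cauchy field $\zeta/|\xi|$ is convex by (ii). Series with independent Cauchy coefficients are in general not convex. We return to them in Section~\ref{sec:relevant}.
\end{example}

Products of convex laws need not be convex, and convex laws need not have moments. The following result lets us avoid both difficulties.

\begin{proposition}\label{prop:lift}
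For every convex law $\mu$ on $E$ there is a log-concave law $\tilde\mu$ on $E$ such that $\mu(W)=\tilde\mu(W)$ for all universally measurable linear subspaces $W\subset E$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:lift}.
\end{proof}

\section{Singularities of convex random fields}\label{sec:sing}

The average of two steps at distance $\delta$ looks like one step at scales much larger than $\delta$, and like two steps at scale $\delta$. The average therefore determines approximately where the two steps were and how far apart. Convexity forces a definite amount of probability onto such averages, and the total probability is only one. We first turn this observation into a general statement.

\subsection{General theory}

\begin{proposition}\label{prop:midpoint}
Let $\mu$ be a convex law on $E$, let $A\subset E$ be a Borel set with $\mu(A)>0$, and let $\tau\colon A\to\R^n$ be a bounded Borel map. Suppose that there is $K\geq1$ with the following property. Whenever $u,u',v,v'\in A$ satisfy $u+u'=v+v'$ and $0<|\tau(v)-\tau(v')|\leq|\tau(u)-\tau(u')|$, we have
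\begin{equation}\label{eq:midpoint}
|\tau(u)-\tau(v)|\leq K|\tau(u)-\tau(u')|,\qquad |\tau(u)-\tau(u')|\leq K|\tau(v)-\tau(v')|.
\end{equation}
Then the image $m$ of $\mu|_A$ under $\tau$ is purely atomic. If $\mu$ is log-concave, then moreover
\[
\mu(A)\Ent(\tau\mid A)\leq C(n,K).
\]
\end{proposition}

\begin{proof}
After a translation and a dilation, $\tau$ takes values in $[0,1)^n$. Call two half-open dyadic subcubes $Q,Q'$ of equal side length $\ell$ a \emph{Whitney pair} if their closures are disjoint but the closures of their parents are not. Any two distinct points $x,x'$ lie in the two cubes of exactly one Whitney pair, and then $\ell\leq|x-x'|\leq4\sqrt n\,\ell$. To each pair we attach the set of midpoints
\[
M_{Q,Q'}:=\tfrac12\tau^{-1}(Q)+\tfrac12\tau^{-1}(Q').
\]
Suppose that $M_{Q,Q'}$ meets the set attached to a second pair. By~\eqref{eq:midpoint}, the two side lengths differ by a factor of at most $4\sqrt nK$, and a cube of the second pair lies within distance $4\sqrt nK^2\ell$ of $Q$. Hence every point of $E$ belongs to at most $N=N(n,K)$ of the sets $M_{Q,Q'}$. Writing $\mu_*$ for inner measure and summing over unordered Whitney pairs, we get from convexity and inner regularity
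\begin{equation}\label{eq:sum}
\sum\min\{m(Q),m(Q')\}\leq\sum\mu_*(M_{Q,Q'})\leq N.
\end{equation}

In each pair select a cube of smaller mass and call it light. By~\eqref{eq:sum} and the Borel--Cantelli lemma, $m$-almost every point lies in only finitely many light cubes. Thus $m$ is carried by $\bigcup_jD_j$, where $D_j$ is the set of points that lie in no light cube of side length at most $2^{-j}$. The Whitney pair of two distinct points of $D_j$ has side length greater than $2^{-j}$, since one of its cubes is light. So $D_j$ is $2^{-j}$-separated and therefore finite. This proves the first claim.

If $\mu$ is log-concave, then~\eqref{eq:sum} holds with $\sqrt{m(Q)m(Q')}$ in place of the minimum. Let $P$ be a dyadic cube with children $P_i$. Since $p\log(1/p)\leq\sqrt{p(1-p)}$ on $[0,1]$, we have
\[
\sum_im(P_i)\log\frac{m(P)}{m(P_i)}\leq\sum_{i\neq i'}\sqrt{m(P_i)m(P_{i'})}.
\]
Each $P_i\times P_{i'}$ with $i\ne i'$ is a disjoint union of products $Q\times Q'$ of Whitney pairs, and each ordered Whitney pair occurs for exactly one triple $(P,i,i')$. We sum over $P$, using the chain rule for entropy on the left and subadditivity of the square root on the right. This gives $\mu(A)\Ent(\tau\mid A)\leq2N$.
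\end{proof}

\subsection{Locating the singularities}

Fix $\gamma\in\R$. For $u\in\D'(\Omega)$ put $u_{x,r}:=r^{-\gamma}u(x+r\,\cdot)$, and let $T_zg:=g(\cdot+z)$. Then
\begin{equation}\label{eq:shift}
u_{x+rz,r}=T_zu_{x,r}.
\end{equation}
If $u_{x,r}\to h\in\D'(\R^n)$ as $r\downarrow0$, we call $h$ the \emph{blow-up} of degree $\gamma$ of $u$ at $x$. It is homogeneous of degree $\gamma$.

\begin{definition}
The \emph{spine} of a homogeneous distribution $h$ is the subspace $\{e\in\R^n:\partial_eh=0\}$. We call $h$ \emph{rigid} if $\partial_e^2h=0$ implies $\partial_eh=0$. By $S_{\gamma,k}(u)$ we denote the set of points at which $u$ has a rigid blow-up of degree $\gamma$ with a $k$-dimensional spine.
\end{definition}

If $\partial_e^2h=0$, then $T_{te}h=h+t\partial_eh$ for all $t\in\R$. Hence bounded homogeneous functions are rigid, and so are multiples of homogeneous positive measures. This covers steps, corners, junctions, point masses and the cusps $|z|^\gamma$ with $\gamma>-n$. In particular $J_u\subset S_{0,n-1}(u)$, so Theorem~\ref{thm:jumps} is a special case of the next result.

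\begin{theorem}\label{thm:sing}
Let $\theta$ be a convex random field in $\D'(\Omega)$, let $\gamma\in\R$ and let $0\leq k<n$. Then there is a deterministic set $\Sigma$, a countable union of compact subsets of $k$-dimensional Lipschitz graphs, such that $\Ha^k(S_{\gamma,k}(\theta)\setminus\Sigma)=0$ almost surely.
\end{theorem}

\begin{remark}\label{rem:sharp}
No non-rigid blow-up can be admitted. Suppose that $h$ has spine $L$ and that $\partial_e^2h=0\neq\partial_eh$. For $\xi\sim\mathrm N(0,1)$, the field $h(\cdot-\xi e)=h-\xi\partial_eh$ is Gaussian. It has blow-up $h$ at every point of $\xi e+L$, and these planes are disjoint for different values of $\xi$.
\end{remark}

For the proof, take a sequence $(\varphi_i)$ of test functions as in Appendix~\ref{app:meas} and define
\[
p_j(g):=\max_{i\leq j}\max_{|z|\leq j}|\pair{\varphi_i,T_zg}|,\qquad j\in\N.
\]
These seminorms increase with $j$ and separate distributions. They satisfy $p_j(T_zg)\leq p_{j+l}(g)$ for $|z|\leq l$, and $z\mapsto T_zg$ is continuous for each of them. The value $p_j(g)$ depends only on the restriction of $g$ to a centred ball of some radius $R_j\in\N$. If $u_{x,r}\to h$, then $p_j(u_{x,r}-h)\to0$ by the Banach--Steinhaus theorem.

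Part (i) below is the usual cone argument for rectifiability, compare Del Nin~\cite{DelNin}. Part (ii) verifies~\eqref{eq:midpoint}.

\begin{proposition}\label{prop:geometry}
Let $h$ be rigid and homogeneous of degree $\gamma$, with spine $L\neq\R^n$, and let $P_L$ be the orthogonal projection onto $L$. There are $j\in\N$, $\eps>0$ and $K\geq1$, depending only on $h$, with the following properties. Let $\rho>0$, let $B\subset\Omega$ be compact with $\diam B\leq\rho$ and $\dist(B,\partial\Omega)>R_j\rho$, and consider the compact sets
\[
G(u):=\{x\in B: p_j(u_{x,r}-h)\leq\eps\text{ for all }0<r\leq\rho\}.
\]
\begin{enumerate}[(i),noitemsep]
\item If $x,x'\in G(u)$, then $|x-x'|\leq2|P_L(x-x')|$.
\item Let $u+u'=v+v'$. Suppose that $x\in G(u)$, $x'\in G(u')$, $y\in G(v)$ and $y'\in G(v')$ have the same projection onto $L$, and that $0<|y-y'|\leq|x-x'|$. Then $|x-y|\leq K|x-x'|$ and $|x-x'|\leq K|y-y'|$.
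\end{enumerate}
\end{proposition}

\begin{proof}
We first claim that
\begin{equation}\label{eq:rigid}
T_eh\neq h\quad\text{and}\quad\tfrac12(h+T_eh)\neq T_zh\qquad\text{for all }e\notin L,\ z\in\R^n.
\end{equation}
By homogeneity, either equality would remain true with $(te,tz)$ in place of $(e,z)$ for all $t>0$, and we can differentiate at $t=0$. The first equality gives $\partial_eh=0$. The second gives $\partial_eh=2\partial_zh$ and $\partial_e^2h=2\partial_z^2h$. The former of these implies $\partial_e^2h=4\partial_z^2h$, so $\partial_e^2h=0$, and rigidity gives $\partial_eh=0$ again. This proves~\eqref{eq:rigid}.

The set $Z:=\{e:|e|=1,\ |P_Le|\leq1/2\}$ is compact and disjoint from $L$. By~\eqref{eq:rigid}, compactness and continuity of translations, we can choose in turn $j_1\in\N$ and $c_1>0$, then $K_1\in\N$, then $j_2\geq j_1$ and $c_2>0$, and finally $K\geq K_1$, such that with $l:=j_2+K_1$
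\begin{align*}
p_{j_1}(T_eh-h)&\geq c_1&&\text{for }e\in Z,\\
p_{j_1+1}(T_zh-h)&\leq c_1/4&&\text{for }|z|\leq1/K_1,\\
p_{j_2}\big(\tfrac12(h+T_eh)-T_zh\big)&\geq c_2&&\text{for }e\in Z,\ |z|\leq K_1,\\
p_l(T_zh-h)&\leq c_2/4&&\text{for }|z|\leq1/K.
\end{align*}
Put $j:=l+1$ and $\eps:=\min\{c_1,c_2\}/4$. For any $w\in\D'(\Omega)$ and $x,y\in B$ with $r:=|x-y|>0$ and $e:=(y-x)/r\in Z$, identity~\eqref{eq:shift} gives $T_eh-h=T_e(h-w_{x,r})+(w_{y,r}-h)$. Hence
\begin{equation}\label{eq:cone}
c_1\leq p_{j_1+1}(w_{x,r}-h)+p_{j_1+1}(w_{y,r}-h).
\end{equation}
If (i) failed, then~\eqref{eq:cone} for $u,x,x'$ would give $c_1\leq2\eps$, which is false.

For (ii), put $w:=\frac12(u+u')=\frac12(v+v')$. By~\eqref{eq:shift},
\begin{equation}\label{eq:average}
p_l\big(w_{x,r}-\tfrac12(h+T_{(x-x')/r}h)\big)\leq\eps\qquad\text{for }|x-x'|\leq r\leq\rho,
\end{equation}
and the same holds with $y,y'$ in place of $x,x'$. Suppose that $r:=|x-y|>K_1|x-x'|$. Then both terms on the right of~\eqref{eq:cone} are at most $\eps+c_1/8<c_1/2$, a contradiction. Thus $|x-y|\leq K_1|x-x'|$.

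Next suppose that $r:=|x-x'|>K|y-y'|$. Then $p_l(w_{y,r}-h)\leq\eps+c_2/8$. The vector $z:=(x-y)/r$ satisfies $|z|\leq K_1$, so $p_{j_2}(w_{x,r}-T_zh)\leq\eps+c_2/8$. Since $(x-x')/r\in Z$, comparison with~\eqref{eq:average} gives $c_2\leq2\eps+c_2/8$, again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sing}]
Consider all rigid $h$ of degree $\gamma$ with $k$-dimensional spine, together with their parameters $j(h)$ and $\eps(h)$. The seminorm $p_j$ is induced by a linear map into a separable space of continuous functions. By the Lindel\"of property, the set of those $h$ with $j(h)=j$ is covered by countably many of the balls $\{g:p_j(g-h)<\eps(h)\}$ centred in it. Let $j$ vary, and take $\rho$ rational and $B$ a closed rational ball. We obtain countably many triples $(h,B,\rho)$ such that, for every $u$, the corresponding sets $G(u)$ cover $S_{\gamma,k}(u)$. It is therefore enough to prove the theorem for one set $G(\theta)$.

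The set $\{(u,x):x\in G(u)\}$ is Borel. By Proposition~\ref{prop:geometry}(i), the map $(u,x)\mapsto(u,P_Lx)$ is injective on it. By the Lusin--Souslin theorem, its image $\mathcal A\subset\D'(\Omega)\times L$ is Borel, and so is the inverse $(u,y)\mapsto(u,\tau(u,y))$. Fix $y\in L$. By Propositions~\ref{prop:geometry}(ii) and~\ref{prop:midpoint}, the law of $\tau(\theta,y)$ on the event $\{(\theta,y)\in\mathcal A\}$ is purely atomic, or this event is null.

Let $\theta_1,\theta_2,\ldots$ be independent copies of $\theta$. Almost surely, each atom equals $\tau(\theta_i,y)$ for some $i$. So for every $y$ the event
\[
(\theta,y)\in\mathcal A\quad\text{and}\quad\tau(\theta,y)\notin\bigcup\nolimits_iG(\theta_i)
\]
has probability zero. By Fubini's theorem, there is a realisation $(u_i)$ of $(\theta_i)$ such that $\Sigma:=\bigcup_iG(u_i)$ satisfies $\Ha^k(P_L(G(\theta)\setminus\Sigma))=0$ almost surely. By Proposition~\ref{prop:geometry}(i), each $G(u)$ is a Lipschitz graph over a compact subset of $L$. Hence $\Sigma$ has the required form and $\Ha^k(G(\theta)\setminus\Sigma)=0$ almost surely.
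\end{proof}

\subsection{Piecewise regular samples}

Theorem~\ref{thm:sing} prescribes the shape of a singularity and allows the rest of the sample to be arbitrarily rough. We now allow singularities of any shape, but assume that there are not too many of them.

Let $(E_x)_{x\in\Omega}$ be linear subspaces of $E$ such that $\{(u,x):u\in E_x\}$ is Borel, and put
\[
\Sing(u):=\{x\in\Omega:u\notin E_x\}.
\]
For example, $E_x$ may consist of the distributions that are continuous, or constant, or smooth in some neighbourhood of $x$. Let $\Ha$ be the counting measure, or the Hausdorff measure of a continuous increasing gauge function.

\begin{theorem}\label{thm:piecewise}
Let $\theta$ be a convex random field in $E$ with law $\mu$. Let $F:=\{x:\mu(E_x)=0\}$ be its set of fixed singularities, and put $R(u):=\Sing(u)\setminus F$.
\begin{enumerate}[(i),noitemsep]
\item If $R(u)$ is $\sigma$-finite for $\Ha$ for all $u$ in a Borel set of positive $\mu$-measure, then $\Ha(R(\theta))=0$ almost surely.
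\item If $\Sing(u)$ is $\sigma$-finite for $\Ha$ for all $u$ in a Borel set of positive $\mu$-measure, then there is a deterministic set $\Sigma$ with $\Ha(\Sing(\theta)\,\triangle\,\Sigma)=0$ almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
The events below are measurable by Appendix~\ref{app:meas}.

(i) We have $R(au+bu')\subset R(u)\cup R(u')$. The given Borel set contains a compact set of positive measure. Its linear span $W$ is Borel, has measure one by Theorem~\ref{thm:borell}(iii), and consists of elements $u$ with $\sigma$-finite $R(u)$. The set $\{u:\Ha(R(u))=0\}$ is a universally measurable linear subspace. Thus the definition of $F$, the hypothesis and the conclusion involve only measures of subspaces. By Proposition~\ref{prop:lift}, we may assume that $\mu$ is log-concave.

Let $\theta'$ be an independent copy of $\theta$. For $x\notin F$ we have $\mu(E_x)=1$. For $u\in W$, Fubini's theorem on $R(u)$ then gives $\E\,\Ha(R(u)\cap R(\theta'))=0$. Hence
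\begin{equation}\label{eq:disjoint}
\Ha(R(\theta)\cap R(\theta'))=0\qquad\text{almost surely.}
\end{equation}

Let $\mu_w$ be the conditional law of $\theta$ given $\theta+\theta'=w$. It is log-concave for almost every $w$. Indeed, the law of $\theta$ given that $\pi_d(\theta+\theta')$ lies in the same dyadic cube of side $2^{-d}$ as $\pi_dw$ is log-concave. By martingale convergence, its finite-dimensional marginals converge weakly to those of $\mu_w$ for almost every $w$. Also, for almost every $w$ we have $w\in W$, the law $\mu_w$ is invariant under $u\mapsto w-u$, and $\Ha(R(u)\cap R(w-u))=0$ for $\mu_w$-almost every $u$.

Fix such a $w$ and let $x\in R(w)$. Since $w\notin E_x$, the sets $E_x$ and $w-E_x$ are disjoint. They have the same $\mu_w$-measure, which is at most $1/2$ and therefore zero by Theorem~\ref{thm:borell}(iii). So $x\in R(u)\cap R(w-u)$ for $\mu_w$-almost every $u$. Integrating over the $\sigma$-finite set $R(w)$, we obtain
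\[
\Ha(R(w))=\int\Ha\big(R(w)\cap R(u)\cap R(w-u)\big)\,\mathrm d\mu_w(u)=0.
\]
The claim follows from~\eqref{eq:disjoint} and the inclusion $R(\theta)\subset R(\theta+\theta')\cup(R(\theta)\cap R(\theta'))$.

(ii) As above, $\Sing(u)$ is $\sigma$-finite for $\mu$-almost every $u$. For such $u$, Fubini's theorem shows that $(F\cap\Sing(u))\setminus\Sing(\theta)$ is almost surely null. Together with (i), this gives $\Ha(\Sing(\theta)\triangle\Sing(\theta'))=0$ almost surely. We take $\Sigma:=\Sing(u')$ for a typical realisation $u'$ of $\theta'$.
\end{proof}

With $\Ha=\Ha^{n-1}$, part (ii) answers the question from~\cite{source} for convex laws. If the samples are piecewise continuous or piecewise constant, with interfaces of $\sigma$-finite surface measure, then the discontinuity set is deterministic up to a null set. The set $R(\theta)$ need not be empty in general, as the fast points of Brownian motion show~\cite{OT}.

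\section{Convex random fields on dual Banach spaces}\label{sec:dual}

A random field in $U$ is \emph{separably valued} if it lies almost surely in a fixed norm-closed separable subspace. Such subspaces are weak* Borel sets, because closed balls are. A field of bounded variation with randomly placed jump surfaces is not separably valued. The next theorem says on which spaces a convex field can fail to be separably valued, for whatever reason.

\begin{theorem}\label{thm:dual}
Let $U$ be the dual of a separable Banach space. The following are equivalent.
\begin{enumerate}[(i),noitemsep]
\item $U$ has no subspace isomorphic to $\ell^\infty$.
\item Every convex random field in $U$ is separably valued.
\item Every Gaussian random field in $U$ is separably valued.
\end{enumerate}
\end{theorem}

We use two external results. The first is the Kannan--Lov\'asz--Simonovits inequality, proved by Bizeul, Klartag and Lehec using a criterion of Song and Zhang.

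\begin{theorem}[{\cite[Thm.~1.1]{BKL}}]\label{thm:kls}
There is a universal constant $C_0$ such that $\Var f(X)\leq C_0$ for every $d$, every log-concave vector $X$ in $\R^d$ with identity covariance and every $1$-Lipschitz function $f$.
\end{theorem}

\begin{theorem}[Bessaga--Pe{\l}czy\'nski~\cite{BP}]\label{thm:bp}
Suppose that a sequence $(v_i)$ in a Banach space satisfies $\inf_i\|v_i\|>0$ and $\sup_I\|\sum_{i\in I}v_i\|<\infty$, where $I$ runs over finite sets. Then the space contains $c_0$. If $U$ contains $c_0$, then $U^\diamond$ has a complemented subspace isomorphic to $\ell^1$, and hence $U$ contains $\ell^\infty$.
\end{theorem}

The first step is a substitute for the ergodicity of a Gaussian measure under its Cameron--Martin space.

\begin{proposition}\label{prop:ergodic}
Let $\mu$ be a log-concave law supported in a ball of $U$. Then there is a separable, $\sigma$-compact subspace $H\subset U$ such that $\mu(B+H)=1$ for every compact $B$ with $\mu(B)>0$.
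\end{proposition}

\begin{proof}
Let $\mathcal J\colon L^2(\mu)\to U$ be the adjoint of the map $\eta\mapsto\pair{\eta,\cdot}$ from $U^\diamond$ to $L^2(\mu)$. The image $D$ of the unit ball is compact. The range $H=\bigcup_kkD$ is separable, because $L^2(\mu)$ is.

Let $A,B$ be compact sets of positive measure, and put $\kappa:=(C_0/(\mu(A)\mu(B)))^{1/2}$. Let $\theta\sim\mu$ and let $\mathcal C$ be the covariance matrix of $X:=\pi_d\theta$. The vector $X$ lives in the affine space $\E X+\operatorname{ran}\mathcal C$, on which we use the Euclidean distance $|\mathcal C^{-1/2}(x-x')|$. Let $A_d,B_d$ be the intersections of $\pi_dA,\pi_dB$ with this space. Theorem~\ref{thm:kls} gives
\[
\mu(A)\mu(B)\dist(A_d,B_d)^2\leq\Var\dist(X,A_d)\leq C_0.
\]
So there are $a\in A$, $b\in B$ and $z\in\R^d$ with $\pi_d(a-b)=\mathcal Cz$ and $z\cdot\mathcal Cz\leq\kappa^2$. The function $f(u):=z\cdot(\pi_du-\E X)$ satisfies $\|f\|_{L^2(\mu)}\leq\kappa$ and $\pi_d\mathcal Jf=\mathcal Cz$. Therefore the decreasing compact sets
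\[
\{(a,b,v)\in A\times B\times\kappa D:\pi_d(a-b-v)=0\},\qquad d\in\N,
\]
are non-empty. A point of their intersection shows that $A$ meets $B+H$. Thus the complement of the Borel set $B+H$ contains no compact set of positive measure.
\end{proof}

The second step plays the role of the theorem of Hoffmann-J{\o}rgensen and Kwapie\'n. It uses neither independence nor convexity.

\begin{proposition}\label{prop:c0}
Let $\mu$ be any law on $U$ that satisfies the conclusion of Proposition~\ref{prop:ergodic}. If $\mu$ is not carried by a separable subspace, then $U$ contains $c_0$.
\end{proposition}

\begin{proof}
For each $k$, choose a countable union $N_k$ of closed balls of radius $1/k$ that has the largest possible measure. If $\mu(N_k)=1$ for all $k$, then $\mu$ is carried by the closed span of the centres. Hence there are $\delta=1/k$ and a compact set $K_0\subset U\setminus N_k$ of positive measure. By maximality, every closed ball of radius $\delta$ meets $K_0$ in a null set.

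Put $\eps_i:=2^{-i}\delta$. We construct compact sets $K_i$ of positive measure and vectors $v_i$ with
\begin{equation}\label{eq:c0}
K_i\subset K_{i-1},\qquad K_i-v_i\subset K_{i-1}+\eps_iB_U,\qquad\|v_i\|\geq\delta/2.
\end{equation}
The support of $\mu|_{K_{i-1}}$ lies in no ball of radius $\delta$. So it contains points $a,b$ with $\pair{\eta,a-b}>\delta$ for some unit vector $\eta\in U^\diamond$. Small closed neighbourhoods of $a$ and $b$ in $K_{i-1}$ are compact sets $A,B$ of positive measure whose norm distance is at least $\delta$. Almost every point of $A$ lies in $B+H$, and $H$ is covered by countably many balls of radius $\eps_i$. Hence
\[
K_i:=A\cap(B+v_i+\eps_iB_U)
\]
has positive measure for some $v_i$, and~\eqref{eq:c0} holds.

Iterating~\eqref{eq:c0} gives $K_N-\sum_{i\in I}v_i\subset K_0+\delta B_U$ for all $I\subset\{1,\ldots,N\}$. Therefore $\|\sum_{i\in I}v_i\|\leq\diam K_0+\delta<\infty$, and Theorem~\ref{thm:bp} applies.
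\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
Assume (i), so that $U$ does not contain $c_0$. Let $\mu$ be convex and take $\tilde\mu$ from Proposition~\ref{prop:lift}. We apply Propositions~\ref{prop:ergodic} and~\ref{prop:c0} to $\tilde\mu$ conditioned on a large ball. This yields a closed separable subspace $W$ with $\tilde\mu(W)>0$. Then $\mu(W)=\tilde\mu(W)=1$, which proves (ii). Clearly, (ii) implies (iii).

If (i) fails, Theorem~\ref{thm:bp} gives a bounded surjection $U^\diamond\to\ell^1$. Its adjoint is a weak* continuous isomorphic embedding of $\ell^\infty$ into $U$. With independent $\xi_i\sim\mathrm N(0,1)$, the Gaussian sequence $\zeta:=(\xi_i/\sqrt{\log(i+1)})_i$ lies almost surely in $\ell^\infty$. An independent copy satisfies $\|\zeta-\zeta'\|_\infty\geq\limsup_i|\zeta_i-\zeta_i'|=2$ almost surely. So $\zeta$ is not separably valued, and neither is its image in $U$.
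\end{proof}

\section{Relevant priors and spaces}\label{sec:relevant}

\subsection{Sampling functions with jumps}

Theorem~\ref{thm:jumps} applies to all the convex priors in Example~\ref{ex:priors}. Its conclusion passes to any law that is absolutely continuous with respect to such a prior, with the same set $\Sigma$. In particular, whatever the likelihood, posterior samples cannot acquire new jump surfaces. The set $\Sigma$ can be found by examining one point at a time.

\begin{corollary}\label{cor:fixed}
Let $\theta$ be a convex random field in $\D'(\Omega)$ and let $F:=\{x:\Prob(x\in J_\theta)>0\}$. Then $\Ha^{n-1}(J_\theta\setminus F)=0$ almost surely. If $\Omega=\R^n$ and $\theta$ is stationary, then $\Ha^{n-1}(J_\theta)=0$ almost surely.
\end{corollary}

\begin{proof}
The measure $\Ha^{n-1}$ is $\sigma$-finite on $\Sigma$, so Fubini's theorem gives $\E\,\Ha^{n-1}((J_\theta\cap\Sigma)\setminus F)=0$. This proves the first claim. Every $J_u$ is covered by countably many sets $G(u)$ and is thus a Lebesgue null set. Hence $F$ is a Lebesgue null set. In the stationary case it is also translation invariant, so it is empty.
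\end{proof}

Conditioning extends this to many priors that are not convex. Let $\mathcal N(u)$ be the set of points at which $u$ does not have a constant blow-up of degree zero. It is empty if $u$ is continuous. By Khinchin's theorem, a real random variable is symmetric and unimodal exactly when it has the law of $s\upsilon$, where $\upsilon$ is uniform on $[-1,1]$ and $s$ is independent of $\upsilon$.

\begin{corollary}\label{cor:series}
Let $\xi_1,\xi_2,\ldots$ be independent, symmetric and unimodal. Let $(\phi_i)$ be any random sequence in $\D'(\Omega)$ that is independent of $(\xi_i)$. If $\theta=\sum_i\xi_i\phi_i$ converges almost surely in $\D'(\Omega)$, then
\[
\Ha^{n-1}\Big(J_\theta\setminus\bigcup\nolimits_i\mathcal N(\phi_i)\Big)=0\qquad\text{almost surely.}
\]
\end{corollary}

\begin{proof}
The event in question is universally measurable by Appendix~\ref{app:meas}. Absorbing the factors $s$ into the $\phi_i$ and conditioning, we may assume that the $\xi_i$ are uniform and the $\phi_i$ are deterministic. Then $\theta$ is log-concave. Fix $x\notin\bigcup_i\mathcal N(\phi_i)$. Removing finitely many terms of the series does not change $[\theta](x)$, so this vector is almost surely constant by Kolmogorov's zero--one law. By symmetry it is zero. Thus $x\notin F$, and Corollary~\ref{cor:fixed} applies.
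\end{proof}

Take $\phi_i=s_i\psi_i$ with continuous wavelets $\psi_i$ and arbitrarily dependent random scales $s_i$. We see that symmetric Cauchy, stable, Student, horseshoe and random tree Besov series all have null jump sets, even if they converge only as distributions.

There is also a quantitative statement, which holds before any continuum limit is taken. We give it for $n=1$. Say that $u\in L^1_{\mathrm{loc}}(\R)$ has an \emph{$\eps_0$-sharp edge} at $t\in[0,1]$ if
\[
\frac1{2r}\int_{t-r}^{t+r}|u-\mathbf 1_{(t,\infty)}|\leq\eps_0\qquad\text{for all }0<r\leq1.
\]
For $\eps_0<1/4$ there is at most one such $t$, as one sees by integrating between two of them.

\begin{corollary}
There are universal constants $\eps_0\in(0,1/4)$ and $C$ with the following property. Let $\theta$ be a log-concave field with samples in $L^1_{\mathrm{loc}}(\R)$. Let $A$ be the event that it has an $\eps_0$-sharp edge, and let $\tau$ be the position of that edge. If $\Prob(A)>0$, then $\Prob(A)\Ent(\tau\mid A)\leq C$.
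\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:geometry} with $h=\mathbf 1_{(0,\infty)}$ and $\rho=1/R_j$, and split $[0,1]$ into $R_j$ intervals of length $\rho$. The seminorm $p_j$ is bounded by a multiple of the norm of $L^1(-R_j,R_j)$. So for small $\eps_0$, a sharp edge of $u$ in one of these intervals belongs to the corresponding set $G(u)$. Proposition~\ref{prop:midpoint} applies to each interval, and the choice of interval contributes at most $\log R_j$ to the entropy.
\end{proof}

For instance, suppose that a log-concave prior on a grid has a sharp edge whose conditional position is uniform over $N$ grid points. Then that edge is present with probability at most $C/\log N$.

\subsection{Sampling Radon measures and functions of bounded variation}

The two main examples of~\cite{source} lie on opposite sides of Theorem~\ref{thm:dual}. H\"older spaces on a cube are isomorphic to $\ell^\infty$, so they carry Gaussian fields that are not separably valued. The space $\M(\Omega)=C_0(\Omega)^*$ of finite Radon measures is weakly sequentially complete and therefore does not contain $\ell^\infty$.

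\begin{corollary}\label{cor:measures}
A convex random field in $\M(\Omega)$ is almost surely absolutely continuous with respect to a fixed finite measure. A convex random field with samples in $BV(\Omega)$ lies almost surely in a fixed separable subspace of $BV(\Omega)$.
\end{corollary}

\begin{proof}
Let $(u_i)$ be dense in the unit ball of the subspace given by Theorem~\ref{thm:dual}. Every element of that subspace is absolutely continuous with respect to $\sum_i2^{-i}|u_i|$. For the second claim, apply Theorem~\ref{thm:dual} to $\theta,\partial_1\theta,\ldots,\partial_n\theta\in\M(\Omega)$.
\end{proof}

\subsection{A note on stable fields}

A field $\theta$ is \emph{$\alpha$-stable} if, for every $N$, the sum of $N$ independent copies has the law of $N^{1/\alpha}\theta$ up to a deterministic shift. Cauchy fields correspond to $\alpha=1$. For measures and $\alpha=2$, the next result is the theorem of Horowitz~\cite{Horowitz}.

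\begin{theorem}\label{thm:stable}
Let $1\leq\alpha\leq2$. Both conclusions of Corollary~\ref{cor:measures} hold for $\alpha$-stable fields in place of convex ones. If an $\alpha$-stable field has samples in $BV(\Omega)$, then it satisfies the conclusion of Theorem~\ref{thm:jumps}.
\end{theorem}

\begin{proof}
Let $\theta$ take values in $\M(\Omega)$. If the difference of two independent copies is separably valued, then so is $\theta$. We may therefore assume that the shifts vanish. For a finite positive measure $m$, let $u^m$ be the part of $u$ that is singular to $m$. The map $u\mapsto u^m$ is linear, and both it and $u\mapsto|u|$ are measurable~\cite{DF}.

Choose $m$ that minimises $\E\arctan\|\theta^m\|$; a weighted sum of a minimising sequence is a minimiser. For every fixed $m'$ we then have $\theta^{m+m'}=\theta^m$, and hence $\theta^m\perp m'$, almost surely. By Fubini's theorem, independent copies of $\theta^m$ are mutually singular. Consequently, the sum of $N$ independent copies of $|\theta^m|$ has the law of $N^{1/\alpha}|\theta^m|$.

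Fix a Borel set $A\subset\Omega$ and let $Z:=|\theta^m|(A)$. The average of $N$ independent copies of $Z$ has the law of $N^{1/\alpha-1}Z$, and it converges almost surely to $\E Z\in[0,\infty]$. If $\alpha>1$, this forces $Z=0$. If $\alpha=1$, it forces $Z$ to be constant. In both cases $|\theta^m|$ is deterministic. Being singular to every fixed measure, it vanishes. So $\theta$ lies in the separable space $L^1(m)$. The claim about separable subspaces of $BV(\Omega)$ follows as before.

Finally, let $(u_i)$ be dense in a separable subspace of $BV(\Omega)$ and put $\Sigma:=\bigcup_iJ_{u_i}$. We use the structure theory of $BV$~\cite[Thm.~3.78, Prop.~3.92]{AFP}. On $J_u$ the measures $|Du|$ and $\Ha^{n-1}$ have the same null sets, and $|Du_i|(J_u\setminus J_{u_i})=0$. For $u$ in the subspace we get
\[
|Du|(J_u\setminus\Sigma)\leq\inf_i|D(u-u_i)|(\Omega)=0,
\]
so $\Ha^{n-1}(J_u\setminus\Sigma)=0$. We enlarge $\Sigma$ to the union of the sets $G(u_i)$ that cover it.
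\end{proof}

\begin{example}\label{ex:levy}
Let $\Omega=(0,1)^n$ and $\theta(x):=Z(x_1)$, where $Z$ is a symmetric $\alpha$-stable L\'evy process with $\alpha<2$. This field jumps across hyperplanes whose positions almost surely avoid any given countable set. It therefore violates the conclusion of Theorem~\ref{thm:jumps}. Its samples have bounded variation exactly when $\alpha<1$. So neither the bound on $\alpha$ nor the assumption of bounded variation can be dropped.
\end{example}

\section{Outlook}

Two questions are left open by our arguments.

\paragraph{Random exponents.} The degree $\gamma$ in Theorem~\ref{thm:sing} is fixed. Singularities of random degree are covered only under the size assumption of Theorem~\ref{thm:piecewise}. We do not know whether one set $\Sigma$ serves for all $\gamma$ at once.

\paragraph{Stable fields on other spaces.} Theorem~\ref{thm:dual} identifies the dual spaces on which all Gaussian fields are separably valued. For $1\leq\alpha<2$ we have treated only measures and $BV$. It would be interesting to have a geometric description of the dual spaces on which all $\alpha$-stable fields are separably valued.

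\appendix

\section{A few facts about measurability}\label{app:meas}

Both $U$ and $\D'(\Omega)$ are Lusin spaces in the weak* topology~\cite{Schwartz}. Their Borel structures are therefore standard, and all Borel probability measures on them are Radon. By the Lusin--Souslin theorem~\cite[Cor.~15.2]{Kechris}, an injective Borel map between standard Borel spaces has a Borel image and a Borel inverse. In particular, $u\mapsto(\pair{\eta_i,u})_i$ identifies $E$ with a Borel linear subspace of $\R^\N$.

Choose $(\varphi_i)\subset\D(\R^n)$ so that, for each $l\in\N$, the sequence contains a dense subset of the test functions supported in $\{|z|\leq l\}$. By the Banach--Steinhaus theorem, $u$ has a blow-up at $x$ if and only if the following two conditions hold.
\begin{itemize}[noitemsep]
\item Each $\pair{\varphi_i,u_{x,r}}$ converges as $r\downarrow0$ through the rationals.
\item For each $l$ there is $M\in\N$ such that $|\pair{\varphi_i,u_{x,r}}|\leq M\|\varphi_i\|_{C^M}$ for all rational $r<1/M$ and all $\varphi_i$ supported in $\{|z|\leq l\}$.
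\end{itemize}
These conditions are Borel in $(u,x)$, and so is the limit. The constants and the steps form $\sigma$-compact subsets of $\D'(\R^n)$. Hence the relations $x\in J_u$ and $x\in\mathcal N(u)$ and the map $(u,x)\mapsto[u](x)$ are Borel.

Let $Y$ be a standard Borel space and let $\mathcal R\subset Y\times\R^n$ be Borel, with sections $\mathcal R_y$. Then $\{y:\Ha(\mathcal R_y)>0\}$ is analytic and thus universally measurable. For the counting measure, this set is the projection of $\mathcal R$. For a gauge function $\psi$ we use Frostman's lemma for Borel sets~\cite[\S II]{Carleson}. It says that $\Ha(\mathcal R_y)>0$ if and only if some probability measure $\lambda$ satisfies $\lambda(\mathcal R_y)=1$ and $\sup_{x,r}\lambda(B(x,r))/\psi(r)<\infty$. These conditions are Borel in $(y,\lambda)$.

\section{Proof of Proposition~\ref{prop:lift}}\label{app:lift}

We make each finite-dimensional marginal log-concave by a random dilation and a reweighting. Related radial constructions go back to Ball~\cite{Ball} and Bobkov~\cite{Bobkov}. What we need in addition is a bound on the weight that does not depend on the dimension.

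\begin{proposition}\label{prop:weight}
Let $Y$ have a density $V^{-d}$ on $\R^d$, with $V$ convex. Let $1/\delta\geq2$ be an integer. Suppose that $|Y_1|\leq1$ and that $\Prob(|Y_1-b|\leq3\delta)\leq1/(2e)$ for all $b\in\R$. Then there is a random variable $\Lambda>0$, defined jointly with $Y$, such that
\[
\E\Lambda=1,\qquad\E\Lambda^2\leq4\delta^{-1}\log(e/\delta),
\]
and $(\Lambda Y,\Lambda)$ is log-concave under the measure $\Lambda\,\mathrm d\Prob$.
\end{proposition}

\begin{proof}
Given $Y$, let $\Lambda$ have the gamma distribution with shape $d$ and rate $V(Y)$. We normalise it at the end. The pair $(\Lambda Y,\Lambda)$ has density $f(x,t)/t$ on $\R^d\times(0,\infty)$, where
\[
f(x,t):=e^{-tV(x/t)}/\Gamma(d).
\]
The function $tV(x/t)$ is jointly convex, so $f$ is log-concave. It remains to compare the first two moments of $\Lambda$.

The density of $\Lambda$ is $g(t)/t$, where $g(t):=\int f(x,t)\,\mathrm dx=\Gamma(d)^{-1}\int t^de^{-tV(y)}\,\mathrm dy$. The last integrand is bounded by a multiple of $V^{-d}$, uniformly in $t$. So $g$ is positive and continuous and tends to zero at $0$ and at $\infty$. It is log-concave by Pr\'ekopa's theorem. Let $M=g(t_0)$ be its maximum, choose $t_1>t_0$ with $g(t_1)=M/e$, and put $a:=t_1-t_0$. Then $\E\Lambda=\int g\geq Ma/e$, and $g(t)\leq Me^{-(t-t_0)/a}$ for $t\geq t_1$. Hence
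\begin{equation}\label{eq:second}
\E\Lambda^2=\int_0^\infty tg(t)\,\mathrm dt\leq t_1\E\Lambda+Ma^2/e\leq2t_1\E\Lambda.
\end{equation}

Cover $[-1,1]$ by $1/\delta$ intervals of length $2\delta$. The centre $b$ of one of them satisfies
\[
\int_{|x_1-bt_1|\leq\delta t_1}f(x,t_1)\,\mathrm dx\geq\delta M/e.
\]
Let $0<t\leq t_2:=t_1/\log(e/\delta)$ and write $t=(1-\lambda)\delta t+\lambda t_1$. Then $0<\lambda\leq t/t_1$. If $|x_1'|\leq\delta t$ and $|x_1''-bt_1|\leq\delta t_1$, then
\[
|(1-\lambda)x_1'+\lambda x_1''-bt|\leq2\delta t+\lambda\delta t_1\leq3\delta t.
\]
Since $f(\cdot,\delta t)$ is concentrated on $\{|x_1|\leq\delta t\}$, the Pr\'ekopa--Leindler inequality yields
\[
\int_{|x_1-bt|\leq3\delta t}f(x,t)\,\mathrm dx\geq g(\delta t)^{1-\lambda}(\delta M/e)^\lambda\geq g(\delta t)(\delta/e)^\lambda\geq g(\delta t)/e.
\]
Integrating against $\mathrm dt/t$ over $(0,t_2]$, we obtain
\[
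\frac1{2e}\geq\Prob(|Y_1-b|\leq3\delta)\geq\frac1e\,\Prob(\Lambda\leq\delta t_2).
\]
Therefore $\E\Lambda\geq\delta t_2/2$. With~\eqref{eq:second}, this gives $\E\Lambda^2\leq4\delta^{-1}\log(e/\delta)(\E\Lambda)^2$. We now replace $\Lambda$ by $\Lambda/\E\Lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lift}]
Let $\theta\sim\mu$. If $\theta$ is constant, take $\tilde\mu=\mu$. Otherwise we may assume that $\pair{\eta_1,\theta}$ is not constant, so that it has a density. By Theorem~\ref{thm:borell}(iii), conditioning on a convex set of positive measure does not change the measure of any measurable subspace. After conditioning on a slab and rescaling $\eta_1$, we may thus assume that $|\pair{\eta_1,\theta}|\leq1$. Fix $\delta$ such that $\pair{\eta_1,\theta}$ satisfies the hypothesis on $Y_1$ in Proposition~\ref{prop:weight}.

For each $N$, let $Y$ be a maximal family of coordinates of $\pi_N\theta$ that starts with the first coordinate and satisfies no non-trivial affine relation almost surely. By Theorem~\ref{thm:borell}(ii), Proposition~\ref{prop:weight} applies to $Y$ and gives a weight $\Lambda_N$. Since $\pi_N\theta$ is an affine function of $Y$, the vector $\pi_N(\Lambda_N\theta)$ is a linear function of $(\Lambda_NY,\Lambda_N)$. So it is log-concave under $\Lambda_N\,\mathrm d\Prob$.

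The laws of $(\theta,\Lambda_N)$ are tight in $\R^\N\times[0,\infty)$. Along a subsequence they converge to the law of a pair $(\theta',\Lambda)$ with $\theta'\sim\mu$. The weights are bounded in $L^2$, so $\E\Lambda=1$, and
\[
\E[\Lambda_N\Psi(\pi_d(\Lambda_N\theta))]\to\E[\Lambda\Psi(\pi_d(\Lambda\theta'))]
\]
along this subsequence for all $d$ and all bounded continuous $\Psi$. By Theorem~\ref{thm:borell}(i), the law
\[
\tilde\mu(A):=\E[\Lambda\mathbf 1_A(\Lambda\theta')]
\]
is log-concave. For a universally measurable linear subspace $W$ we have $\tilde\mu(W)=\E[\Lambda\mathbf 1_W(\theta')]$. This equals $\mu(W)$, because $\mathbf 1_W(\theta')$ is almost surely constant.
\end{proof}

\end{document}
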